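\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,natbib}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\N{\mathbb{N}}
\newcommand\K{\mathbb{K}}
\newcommand\F{\mathcal{F}}
\newcommand\Lg{\mathcal{L}}
\newcommand\Oa{\mathcal{O}}
\newcommand\W{\mathcal{W}}
\newcommand\X{\mathcal{X}}
\newcommand\B{\mathcal{B}}
\newcommand\Qb{\tilde{Q}}
\newcommand\byp{\tilde{P}}
\newcommand\bt{\mathbf{t}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

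\title{How Many Fixing Dates Reveal a Mispricing?\\
\large A Doubly Exponential Law for Uniformly Elliptic Analytic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An investor and the market price claims on a stock under different equivalent martingale measures. We ask how path-dependent the available options must be for the investor to profit from the difference. The log-price and $d$ factors follow a time-homogeneous, uniformly elliptic diffusion whose coefficients are bounded and holomorphic in a strip. Let $N(d)$ be the least $n$ such that, in every such model, if some claim on the stock path can be bought at an expected profit, then so can an option with $n$ fixing dates. We prove that $N(d)$ is finite and that $N(d)=2^{2^{\Theta(d)}}$. With no rank condition on option prices, the stock and at most $d$ options with $2^{3^{d+2}}$ fixing dates each replicate every bounded claim on the stock path up to a horizon preceding those dates. Conversely, we construct models in which two measures agree at all times on every option with up to doubly exponentially many dates, yet disagree on some claim.
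\end{abstract}

{\bf Keywords}: optimal stopping, martingale measures, market completion, unspanned risk, path-dependent options

\section{Introduction}

An investor who disagrees with the market about a risk premium needs a contract through which to act on her view. \cite{LL11} take this contract as given and determine when she should buy it. Their answer is governed by the \emph{drift function}, which is the bracket between the market price and the density of the investor's measure. If the drift function vanishes, no timing rule earns anything. This raises a prior question. Which contracts must be on offer so that every disagreement about the stock produces a profitable purchase?

The same question underlies the completion of markets by options, because a risk that moves no traded price cannot be hedged either. With one volatility factor, a single European option is enough under suitable conditions; see \cite{RT97}, \cite{DO08} and \cite{Sch17}. For several factors and analytic price functions, Davis and Ob\l\'oj reduce completeness to the non-degeneracy of a Jacobian of option prices. They verify that condition for one factor, and they list a higher-dimensional analogue as an open problem. The general theorem of \cite{KP14} assumes that the terminal payoffs have a Jacobian of full rank, which is impossible for payoffs written on one stock.

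In this paper, we measure the complexity of a contract by its number of fixing dates. A Put has one, a forward-start option has two, and a discretely monitored Asian or barrier option has many. We work with time-homogeneous, uniformly elliptic diffusions with $d$ factors, whose coefficients are bounded and holomorphic in a strip. For this class we prove two results.

First, a number of dates depending on $d$ alone always suffices. Options with $2^{3^{d+2}}$ dates reveal every disagreement about claims on the stock path, and at most $d$ of them, together with the stock, hedge all such claims up to a horizon preceding their dates. No condition is placed on the Jacobian or on the way the factors enter the model. This is a completion theorem in every dimension, with multi-date options in place of European ones.

Second, a doubly exponential number of dates cannot be avoided. For an absolute constant $c$ and every $d\ge c$, we construct a model and a constant risk premium that leave unchanged, at all times, the price of every option with fewer than $2^{2^{\lfloor d/c\rfloor}}$ dates. This holds for all bounded payoffs and all choices of the dates. The same premium does change the price of some other claim on the stock. In particular, no fixed number of dates serves for all $d$. Both results concern the worst case over the class.

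One might expect about $d$ dates to be enough, since price sensitivities lie in a space of dimension $d+1$. A dimension count of this kind does apply to hidden Markov chains with finitely many states (see \cite{vH09}). For diffusions it fails. The span of the sensitivities can stay unchanged while a very large number of dates is added, and then grow again.

To our knowledge, neither a bound in terms of $d$ nor its rate of growth was known. Unspanned factors are familiar in bond markets \citep{CG02}. It is also classical that different processes can share their one-dimensional marginals \citep{Gy86}, whereas here two \emph{equivalent} measures must share their \emph{conditional} $n$-dimensional marginals at all times. Our proofs borrow several ideas. The passage from short-maturity expansions to prices adapts the theory of Stieltjes vectors \citep{MM72}. The upper bound rests on a chain of ideals whose successive quotients have non-increasing dimension. This device is due to \cite{NY99} for polynomial ideals, and is developed by \cite{Cl24} and \cite{SS24}. We combine it with the cone decompositions of \cite{Du90} and with homogenized differential operators, as in \cite{CG07}. The lower bound uses the counter systems with very long runs found by \cite{Li76} and \cite{MM82}. Our contribution there is to realize an arbitrary counter system in an elliptic volatility model, so that each of its steps costs one fixing date.

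Section \ref{sec:model} describes the model and states the main theorems. Section \ref{sec:crit} determines, in terms of the coefficients, when options with $n$ dates offer a profit. Section \ref{sec:upper} proves the upper bound and Section \ref{sec:lower} the lower bound. Section \ref{sec:further} gives an application to computational complexity and lists open questions.

\section{Problem Overview}\label{sec:model}

Fix a horizon $T>0$ and express all prices in units of the money market account. The stock price is $S=e^X$, and $Y$ is a vector of $d\ge1$ factors. Under the market measure $Q$, the state $\zeta=(X,Y)$ starts from a fixed point of $\R^{d+1}$ and has generator
\begin{equation}\label{gen}
\Lg=\sum_{i,j=0}^d a_{ij}(z)\,\partial_i\partial_j+\sum_{i=0}^d b_i(z)\,\partial_i,\qquad \partial_0=\partial_x,\quad b_0=-a_{00}.
\end{equation}
The last condition makes $S$ a martingale. Let $\Oa$ be the algebra of complex functions on $\R^{d+1}$ that extend to bounded holomorphic functions on a strip $\{\max_i|\im z_i|<\rho\}$ for some $\rho>0$. It is closed under differentiation and contains the trigonometric polynomials.

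\begin{assumption}\label{ass}
The coefficients $a_{ij}$ and $b_i$ are real and belong to $\Oa$. The matrix $a$ is symmetric and uniformly positive definite.
\end{assumption}

We call this an \emph{analytic $d$-factor model}. Thus $d\zeta_t=b(\zeta_t)\,dt+\sigma(\zeta_t)\,dW_t$ with $\sigma=\sqrt{2a}$, and $\zeta_t$ has a density for each $t>0$. The filtration $(\F_t)$ is the augmented filtration of the Brownian motion $W$.

\subsection{The Buyer's Timing Value}

The buyer uses an equivalent martingale measure $\Qb$. Its density process with respect to $Q$ satisfies
\[
dZ_t=Z_t\,\sigma(\zeta_t)^{-1}\beta_t\cdot dW_t
\]
for a predictable process $\beta$ with $\beta^0=0$. Under $\Qb$ the state has drift $b+\beta$, so $\beta$ is the difference in risk premia. It need not be bounded or Markovian.

A \emph{claim} is a bounded real random variable $F$, paid at $T$, that is measurable with respect to $\sigma(S_t:t\le T)$. It is an \emph{$n$-date option} if
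\[
F=f(S_{T_1},\dots,S_{T_n}),\qquad 0<T_1\le\dots\le T_n\le T,
\]
with deterministic dates and a bounded Borel function $f$. Calls are covered through Put-Call parity. The market price and the buyer's price are $P_t=\E^Q\{F\,|\,\F_t\}$ and $\byp_t=\E^{\Qb}\{F\,|\,\F_t\}$. Following \cite{LL11}, the value of an optimally timed purchase is
\[
J(F)=\sup_{\tau\le T}\E^{\Qb}\{\byp_\tau-P_\tau\}\ \ge 0,
\]
where $\tau$ ranges over stopping times.

\subsection{The Number of Fixing Dates}

Define $N(d)$ as the least $n$ with the following property. In every analytic $d$-factor model, for every $T$ and every $\Qb$, if $J(F)>0$ for some claim, then $J(F)>0$ for some $n$-date option.

\begin{theorem}\label{thm:main}
For every $d\ge1$, we have $N(d)\le 2^{3^{d+2}}$. There is an absolute constant $c$ such that $N(d)\ge 2^{2^{\lfloor d/c\rfloor}}$ for every $d\ge c$.
\end{theorem}

Each bound has a counterpart for hedging.

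\begin{theorem}\label{thm:hedge}
Consider an analytic $d$-factor model, and let $0<T'<T$ and $n=2^{3^{d+2}}$. There exist at most $d$ options, each with $n$ dates in $(T',T)$, with the following property. For every claim, $P-P_0$ is on $[0,T']$ a vector stochastic integral with respect to $S$ and the market prices of these options. In particular, they replicate every claim determined by $(S_t)_{t\le T'}$.
\end{theorem}

\begin{theorem}\label{thm:hide}
Let $c$ be as in Theorem \ref{thm:main}, let $d\ge c$, and let $n<2^{2^{\lfloor d/c\rfloor}}$. There exist an analytic $d$-factor model and a buyer with constant $\beta$ such that, for every $T$:
\begin{enumerate}
\item[(i)] $P=\byp$ on $[0,T]$ for every bounded measurable function of $n$ fixings of $S$ and of the whole path of the spot volatility;
\item[(ii)] some option $F$ with finitely many dates has $J(F)>0$. Its market price is not an $L^2(Q)$-limit of martingales obtained by trading in $S$ and the payoffs in (i).
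\end{enumerate}
The coefficients of the model are trigonometric polynomials in the factors, and they can be taken uniformly as close to constants as desired.
\end{theorem}

Part (i) includes all bounded options on continuously sampled realized variance.

\subsection{Agreement on a Payoff}

We say that a bounded real or complex payoff is \emph{agreed} if $P=\byp$ on $[0,T]$.

\begin{lemma}\label{lem:agree}
A bounded real payoff $F$ is agreed if and only if $J(F)=J(-F)=0$, and if and only if $[P,Z]=0$.
\end{lemma}
\begin{proof}
If $J(\pm F)=0$, then $\E^{\Qb}\{\byp_\tau-P_\tau\}=0$ for all $\tau$. Hence $\byp-P$ is a $\Qb$-martingale, and it vanishes because its terminal value does. The converse is clear. Next, $P=\byp$ exactly when the bounded continuous process $P$ is a $\Qb$-local martingale. By Girsanov's theorem this means $[P,Z]=0$.
\end{proof}

The agreed payoffs form a vector space that is closed under bounded pointwise limits. By the monotone class theorem, all bounded measurable functions of a family of random variables are therefore agreed as soon as all complex exponentials $e^{i\xi}$ are, where $\xi$ is a finite real linear combination of these variables.

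\section{Buying Options with $n$ Fixing Dates}\label{sec:crit}

Let $\Pi_t$ be the transition semigroup of $\zeta$ under $Q$, and let $M_\eta$ denote multiplication by $e^{i\eta x}$. For $\bt\in[0,\infty)^n$ and $\eta\in\R^n$, define
\begin{align*}
U_{\bt,\eta}&=\Pi_{t_1}M_{\eta_1}\cdots\Pi_{t_n}M_{\eta_n}1,\\
\W_n&=\spn_{\mathbb C}\bigl\{\Lg^{k_1}M_{\eta_1}\cdots\Lg^{k_n}M_{\eta_n}1:\ k\in\N^n,\ \eta\in\R^n\bigr\},\\
E_n(z)&=\{\nabla g(z):\ g\in\W_n\text{ real}\}\subset\R^{d+1},
\end{align*}
where $\N=\{0,1,\dots\}$. The spaces $\W_n\subset\Oa$ increase with $n$ and are closed under conjugation and under $\Lg$.

The functions $U_{\bt,\eta}$ are price functions. Take $F=\exp(i\sum_{j\le n}\eta_jX_{T_j})$ and set $T_0=0$. For $T_{j-1}\le t\le T_j$, the Markov property gives
\begin{equation}\label{price}
P_t=\exp\Bigl(i\sum_{l<j}\eta_lX_{T_l}\Bigr)U(\zeta_t),\qquad U=\Pi_{T_j-t}M_{\eta_j}\Pi_{T_{j+1}-T_j}\cdots M_{\eta_n}1 .
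\end{equation}
After padding the parameters with zeros, $U$ is one of the $U_{\bt,\eta}$. By It\^o's formula,
\begin{equation}\label{bracket}
dP_t=\xi_t\cdot\sigma(\zeta_t)\,dW_t,\qquad d[P,Z]_t=Z_t\,\xi_t\cdot\beta_t\,dt,\qquad \xi_t=\exp\Bigl(i\sum_{l<j}\eta_lX_{T_l}\Bigr)\nabla U(\zeta_t).
\end{equation}

Since the coefficients lie in $C_b^\infty$, the operators $\Pi_t$ are bounded on each $C_b^k$, locally uniformly in $t$, and $\partial_t\Pi_tg=\Lg\Pi_tg=\Pi_t\Lg g$ for $g\in C_b^\infty$. Hence $U_{\bt,\eta}(z)$ is smooth in $(\bt,z)$ up to $\bt=0$, and its Taylor coefficients at $\bt=0$ span $\W_n$ as $\eta$ varies.

\subsection{From Short Maturities to All Maturities}

The Taylor series in $\bt$ need not converge. We show that its coefficients still control the prices.

Let $\mu$ be the probability measure with density proportional to $\exp(-\sqrt{1+|z|^2})$, and let $H=L^2(\mu)$. For $g\in C_b^\infty$ and $f\in H^1(\mu)$, integration by parts gives
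\begin{equation}\label{form}
-\langle\Lg g,f\rangle=\int\bigl(a\nabla g\cdot\nabla\bar f+(b'\cdot\nabla g)\bar f\,\bigr)\,d\mu
\end{equation}
with a bounded vector field $b'$. The right side is a closed sectorial form on $H^1(\mu)$. It defines an extension of $\Lg$, denoted by the same letter, that generates an analytic semigroup on $H$ \citep[Chapters VI and IX]{Ka76}. By uniqueness for the Cauchy problem, this semigroup extends $\Pi_t$ from $C_b^\infty$.

\begin{lemma}\label{lem:qa}
If a subspace $\X\subset\Oa$ is invariant under $\Lg$, then its closure in $H$ is invariant under every $\Pi_t$.
\end{lemma}
\begin{proof}
We first bound the resolvent. Let $g$ be a unit vector in the domain of $\Lg$, and put $s^2=\int a\nabla g\cdot\nabla\bar g\,d\mu$ with $s\ge0$. By \eqref{form}, there is a constant $C_0$ such that, for $\re\lambda\ge C_0+1$,
\[
|\langle(\lambda^2-\Lg)g,g\rangle|\ge|\lambda+is|\,|\lambda-is|-C_0s\ge(\re\lambda)\sqrt{|\lambda|^2+s^2}-C_0s\ge1 .
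\]
These points $\lambda^2$ thus form a connected set at distance at least $1$ from the numerical range of $\Lg$. The set meets the resolvent set, so it is contained in it, and $\|(\lambda^2-\Lg)^{-1}\|\le1$ there.

Now let $g\in\X$, and let $f\in H$ be orthogonal to $\X$. The function $r(\lambda)=\langle(\lambda^2-\Lg)^{-1}g,f\rangle$ is bounded and holomorphic on the half-plane $\re\lambda>C_0+1$. As $f$ is orthogonal to every $\Lg^jg$, the resolvent identity yields
\[
r(\lambda)=\lambda^{-2k}\langle(\lambda^2-\Lg)^{-1}\Lg^kg,f\rangle,\qquad k\ge1.
\]
Cauchy's estimates on $k$ nested strips give $\|\Lg^kg\|_\infty\le(Ck)^{2k}$, with $C$ independent of $k$. For large $|\lambda|$, take $k=\lfloor|\lambda|/(eC)\rfloor$ to get $|r(\lambda)|\le\|f\|e^{-2k}$. A bounded holomorphic function on a half-plane that decays exponentially in $|\lambda|$ is zero, because its logarithmic integral along a vertical line diverges.

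For large real $\lambda$, we have $r(\lambda)=\int_0^\infty e^{-\lambda^2t}\langle\Pi_tg,f\rangle\,dt$. Therefore $\langle\Pi_tg,f\rangle=0$ for all $t$. This proves $\Pi_t\X\subset\overline\X$, and the lemma follows because $\Pi_t$ is bounded on $H$.
\end{proof}

\subsection{When Is There a Profitable Purchase?}

Let $r_n=\max_z\dim E_n(z)$. Choose real $g_1,\dots,g_{r_n}\in\W_n$ such that the differential form
\[
\Theta_n=dg_1\wedge\dots\wedge dg_{r_n}
\]
is not identically zero. By analyticity, $\Theta_n(z)\ne0$ for almost every $z$. At such a point, a smooth real function $g$ has $\nabla g(z)\in E_n(z)$ exactly when $(\Theta_n\wedge dg)(z)=0$.

\begin{proposition}\label{prop:span}
(a) If $\Theta_n(z)\neq0$, then the real and imaginary parts of every $\nabla U_{\bt,\eta}(z)$ lie in $E_n(z)$.

(b) For fixed $z$, the vector $\nabla U_{\bt,\eta}(z)$ is continuous in $(\bt,\eta)\in(0,\infty)^n\times\R^n$ and analytic in $\bt$.

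(c) Let $z,w\in\R^{d+1}$. If $w\cdot\nabla U_{\bt,\eta}(z)=0$ for all $\eta$ and all $\bt$ in a nonempty open subset of $(0,\infty)^n$, then $w\perp E_n(z)$.
\end{proposition}
\begin{proof}
(a) Each $M_\eta$ is an isometry of $H$ that maps $\W_{n-1}$ into $\W_n$, where $\W_0=\mathbb C$. By Lemma \ref{lem:qa} and induction, $U_{\bt,\eta}\in\overline{\W_n}$. The equation $\Theta_n\wedge dg=0$ holds for all $g\in\W_n$ by the maximality of $r_n$. It passes to limits in $H$ in the sense of distributions, so it holds for $U_{\bt,\eta}$.

(b) For $s>0$, the operator $\Pi_s$ maps $H$ boundedly into the domain of every power of $\Lg$. By interior elliptic regularity, $g\mapsto\nabla\Pi_sg(z)$ is a bounded linear map on $H$. For $t_1>s$, apply this map to $\Pi_{t_1-s}M_{\eta_1}\cdots\Pi_{t_n}M_{\eta_n}1$, which is continuous in $(\bt,\eta)$ and analytic in $\bt$ as an element of $H$.

(c) By (b), the identity holds for all $\bt\in(0,\infty)^n$. Differentiate it in $\bt$ and let $\bt\to0$.
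\end{proof}

\begin{theorem}\label{thm:crit}
In an analytic model, $J(F)=0$ for all $n$-date options if and only if $\beta_t\perp E_n(\zeta_t)$ holds $dt\otimes dQ$-almost everywhere. Moreover, $J(F)=0$ for all claims if and only if this holds for every $n$.
\end{theorem}
\begin{proof}
Suppose that $\beta_t\perp E_n(\zeta_t)$. Since $\zeta_t$ has a density, \eqref{bracket} and Proposition \ref{prop:span}(a) give $[P,Z]=0$ for every exponential payoff with $n$ dates. Hence all $n$-date options are agreed.

Conversely, suppose that $J$ vanishes on $n$-date options. They are then agreed, by Lemma \ref{lem:agree}. Apply \eqref{bracket} on $[0,T_1)$ for all rational dates and frequencies, and use the continuity in Proposition \ref{prop:span}(b). Outside one $dt\otimes dQ$-null set, we obtain $\beta_t\cdot\nabla U_{\bt,\eta}(\zeta_t)=0$ for all $\eta$ and all $\bt\in(0,\infty)^n$ with $\sum_jt_j<T-t$. Proposition \ref{prop:span}(c) now gives $\beta_t\perp E_n(\zeta_t)$.

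The last statement follows from Lemma \ref{lem:agree} and the monotone class theorem.
\end{proof}

\begin{example}(One Factor) We have $\Lg M_\eta1=-(\eta^2+i\eta)a_{00}e^{i\eta x}$, so $E_1$ contains $\nabla x$ and $\nabla a_{00}$. Let $d=1$. If the volatility depends on the factor, then $E_1=\R^2$ almost everywhere. If it does not, every $\W_n$ consists of functions of $x$. Hence $N(1)=1$, in line with \cite{DO08}.
\end{example}

\section{A Number of Dates That Always Suffices}\label{sec:upper}

By Theorem \ref{thm:crit}, we must bound the index at which the spaces $E_n$ stop growing. An equality $E_n=E_{n+1}$ need not persist. We therefore pass to ideals of differential operators, for which a single equality does persist.

\subsection{Chains of Differential Operators}

A set $\Sigma\subset\N^p$ is a \emph{down-set} if it is closed under decreasing coordinates. By Dickson's lemma, there is no infinite strictly decreasing sequence of down-sets. Write $\mathbf 1_i$ for the $i$-th unit vector. We say that the term $t^m(1-t)^{-u}$ has \emph{degree} $m$ and \emph{dimension} $u$. The next lemma is a form of the standard cone decomposition of \cite{Du90}.

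\begin{lemma}\label{lem:cone}
Let $\Sigma\subset\N^p$ be a down-set. Then $\sum_{\alpha\in\Sigma}t^{|\alpha|}$ is a finite sum of terms $t^m(1-t)^{-u}$, with $m\in\N$, $0\le u\le p$ and repetitions allowed. The sum can be chosen so that, for each term of degree $m$ and dimension $u$, at least $m+1$ terms have dimension at least $u$.
\end{lemma}
\begin{proof}
For $\Sigma=\emptyset$, take the empty sum. Otherwise let $A$ be a set of coordinates of largest size with $\N^A\subset\Sigma$. We argue by induction on $\Sigma$ under inclusion, and show in addition that all dimensions are at most $|A|$.

List the other coordinates as $i_1,\dots,i_s$. Sorting the points of $\Sigma$ by the first of these coordinates that is nonzero gives
\[
\Sigma=\N^A\sqcup\bigsqcup_{l=1}^s(\mathbf 1_{i_l}+\Sigma_l),\qquad \Sigma_l=\{\alpha\in\N^p:\ \alpha_{i_1}=\dots=\alpha_{i_{l-1}}=0,\ \alpha+\mathbf 1_{i_l}\in\Sigma\}.
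\]
Each $\Sigma_l$ is a down-set contained in $\Sigma$. It is a proper subset, since $\Sigma_l=\Sigma$ would imply $\N^{A\cup\{i_l\}}\subset\Sigma$. Multiply the sums for the $\Sigma_l$ by $t$, and add the term $(1-t)^{-|A|}$. Every old degree rises by one, and the new term has dimension at least that of every old term.
\end{proof}

Let $\K$ be the field of fractions of the complex-valued analytic functions on $\R^{d+1}$, and let $\mathcal D=\K[\partial_0,\dots,\partial_d]$ be the ring of differential operators over $\K$.

\begin{proposition}\label{prop:chain}
Let $V\in\mathcal D$ have order at most one, and let $\mathcal G\subset\mathcal D$ be any set of operators of order at most two. For every finite product $w$ of elements of $\mathcal G$, the operator $Vw$ lies in the left ideal generated by the operators $Vw'$, where $w'$ is a product of at most $2^{3^{d+2}}$ elements of $\mathcal G$.
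\end{proposition}
\begin{proof}
Put $p=d+2$.

\emph{Step 1: a graded ring.} Let $h$ be a central variable, and let $R=\bigoplus_{j\ge0}\mathcal D_{\le j}h^j$, where $\mathcal D_{\le j}$ consists of the operators of order at most $j$. The monomials $(h\partial)^\alpha h^l$, with $(\alpha,l)\in\N^p$, form a basis of $R$ as a left $\K$-vector space. Hence the Hilbert series $\sum_j(\dim_\K R_j)t^j$ equals $(1-t)^{-p}$.

Order the monomials of each degree first by $|\alpha|$ and then lexicographically. Left multiplication by $h$ or $h\partial_i$ adds the corresponding unit vector to the leading exponent, because differentiating a coefficient produces terms with smaller $|\alpha|$. The leading exponents of a homogeneous left ideal $I$ therefore form the complement of a down-set $\Sigma$. It follows that $R/I$ has Hilbert series $\sum_{\alpha\in\Sigma}t^{|\alpha|}$. By Dickson's lemma, $I$ is also finitely generated.

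\emph{Step 2: the chain.} Let $I_{-1}=0$. Let $I_k$ be the left ideal of $R$ generated by the elements $Vw\,h^{2j+1}$, where $w$ is a product of $j\le k$ elements of $\mathcal G$. Denote the Hilbert series of $I_k/I_{k-1}$ by $\mathcal H_k$.

This quotient has finitely many generators, all of degree $2k+1$. Adding them one at a time filters it by modules of the form $R/I$, shifted by $2k+1$. Thus $\mathcal H_k$ is $t^{2k+1}$ times a finite sum of series of the kind in Lemma \ref{lem:cone}. If $\mathcal H_k\neq0$, the largest dimension among its terms is the order of its pole at $t=1$.

For $G\in\mathcal G$, right multiplication by $Gh^2$ induces a map of left modules $I_k/I_{k-1}\to I_{k+1}/I_k$. The images of finitely many of these maps span the target. Hence
\[
\mathcal H_{k+1}(t)\le C_k\,\mathcal H_k(t),\qquad 0<t<1,
\]
for some constant $C_k$. So the largest dimension does not increase with $k$, and once some $\mathcal H_k$ vanishes, all later ones do.

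\emph{Step 3: counting terms.} Suppose that $\mathcal H_0,\dots,\mathcal H_{K-1}$ are nonzero. Add to them the Hilbert series of $R/I_{K-1}$, also expanded by Lemma \ref{lem:cone}. We obtain a finite sum
\begin{equation}\label{hilb}
(1-t)^{-p}=\sum_\iota t^{m_\iota}(1-t)^{-u_\iota}.
\end{equation}
Let $B_u$ be twice the number of terms of dimension at least $u$. Clearly $2K\le B_0$. We claim that
\begin{equation}\label{deg}
1+m_\iota\le B_{u_\iota}.
\end{equation}
For a term from $R/I_{K-1}$, this is Lemma \ref{lem:cone}. A term from $\mathcal H_k$ has degree $2k+1+m$, and $\mathcal H_k$ contains at least $m+1$ terms of dimension at least $u_\iota$. By Step 2, each of $\mathcal H_0,\dots,\mathcal H_{k-1}$ contains another. Thus $B_{u_\iota}\ge2(k+m+1)$, which gives \eqref{deg}.

Now expand \eqref{hilb} in powers of $1-t$. The coefficient of $(1-t)^{-p}$ gives $B_p=2$. For $0\le j<p$, the coefficient of $(1-t)^{-j}$ gives
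\[
\#\{\iota:u_\iota=j\}=-\sum_{u_\iota>j}(-1)^{u_\iota-j}\binom{m_\iota}{u_\iota-j}.
\]
Since $1+\binom ml\le(1+m)^l$ for $l\ge1$, we deduce from \eqref{deg} that
\[
B_j\le2\sum_{u_\iota>j}\Bigl(1+\binom{m_\iota}{u_\iota-j}\Bigr)\le\sum_{l=1}^{p-j}B_{j+l}^{\,l+1}.
\]
Downward induction yields $B_j\le2^{3^{p-j}}$. Indeed, $l+1\le2\cdot3^{l-1}$, so each summand is at most $2^{2\cdot3^{p-j-1}}$, and there are $p-j\le2^{3^{p-j-1}}$ summands.

Therefore $K<2^{3^p}$, and the chain $(I_k)$ is constant from the index $2^{3^p}$ onward. Setting $h=1$ completes the proof.
\end{proof}

\subsection{Profitable Purchases and Replication}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Let $n=2^{3^{d+2}}$. Each component of the map $g\mapsto\Theta_n\wedge dg$ is an analytic vector field $V$ that annihilates $\W_n$. Apply Proposition \ref{prop:chain} with $\mathcal G=\{\Lg\}\cup\{M_\eta:\eta\in\R\}$. If $w'$ is a product of at most $n$ elements of $\mathcal G$, then $w'1\in\W_n$, so $Vw'1=0$. The operators that annihilate the function $1$ form a left ideal. Hence $Vw1=0$ for every product $w$, and
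\begin{equation}\label{stable}
E_{n'}(z)=E_n(z)\qquad\text{for all }n'\ge n\text{ and all $z$ with }\Theta_n(z)\ne0 .
\end{equation}
By Theorem \ref{thm:crit}, if $J$ vanishes on $n$-date options, then it vanishes on all claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hedge}]
Write $r=r_n\le d+1$, and fix $z^*$ with $\Theta_n(z^*)\ne0$. Consider all $\bt\in(0,\infty)^n$ with $t_1>T'$ and $\sum_jt_j<T$. By Proposition \ref{prop:span}(a) and (c), the real and imaginary parts of the corresponding vectors $\nabla U_{\bt,\eta}(z^*)$ span $E_n(z^*)$. This space contains the gradient of $p_0=e^x$.

We can therefore choose $r-1$ options, each paying the cosine or the sine of a sum $\sum_j\eta_jX_{T_j}$ with dates in $(T',T)$, whose price functions $p_1,\dots,p_{r-1}$ satisfy the following. The Gram determinant of $\nabla p_0,\dots,\nabla p_{r-1}$ is nonzero at $(t,z)=(0,z^*)$.

Analyticity of the semigroup gives $\|\Lg^kp_i(0,\cdot)\|\le C^{k+1}k!$ for $i\ge1$. By the theorem of \cite{KN62}, a smooth function $g$ is analytic if $\|\Lg^kg\|_{L^2(D)}\le C_D^{k+1}(2k)!$ for all $k$ and all compact sets $D$. So the determinant is analytic in $z$ at $t=0$, and hence nonzero for almost every $z$. For each $z$, it is analytic in $t$ near $[0,T']$ by Proposition \ref{prop:span}(b). It is thus nonzero for almost every $(t,z)$. Consequently the vectors $\nabla p_i(t,\zeta_t)$ form a basis of $E_n(\zeta_t)$, $dt\otimes dQ$-almost everywhere on $[0,T']$.

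For a real $F\in L^2(Q)$, write $dP_t=\xi_t\cdot\sigma(\zeta_t)\,dW_t$. By the It\^o isometry, the payoffs with $\xi_t\in E_n(\zeta_t)$ almost everywhere form a closed subspace of $L^2(Q)$. By \eqref{bracket}, Proposition \ref{prop:span}(a) and \eqref{stable}, this subspace contains the sine and cosine payoffs with any number of dates. It therefore contains every claim. The coordinates of $\xi_t$ in the basis $(\nabla p_i(t,\zeta_t))$ are the required holdings.
\end{proof}

\section{A Market That Hides a Risk Premium}\label{sec:lower}

We now build a model whose price expansions carry out a computation. One factor affects prices only after the computation has finished, and each step of the computation uses up a fixing date.

\subsection{Counter Systems}

A \emph{counter system} with $m$ counters is a finite directed graph with distinct vertices $q_0$ and $q_*$, in which each edge $e$ has a label $\gamma_e\in\{\pm\mathbf 1_1,\dots,\pm\mathbf 1_m\}$. A \emph{run} is a path from $q_0$ along which all partial sums of the labels lie in $\N^m$. For a vertex $q$ and $\alpha\in\mathbb Z^m$, let $\dist(q,\alpha)$ be the least length of a run that ends at $q$ with sum $\alpha$. It is $\infty$ if there is no such run. Put
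\[
\ell=\min_\alpha\dist(q_*,\alpha),\qquad
\kappa_e(\alpha)=\begin{cases}\alpha_j,&\gamma_e=-\mathbf 1_j,\\ 1,&\gamma_e=+\mathbf 1_j.\end{cases}
\]
For $\alpha\in\N^m$, the number $\kappa_e(\alpha)$ is positive if $\alpha+\gamma_e\in\N^m$, and zero otherwise.

\begin{proposition}[Lipton; Mayr and Meyer]\label{prop:long}
For every $k\ge1$, there is a counter system with $O(k)$ vertices, edges and counters for which $2^{2^k}\le\ell<\infty$.
\end{proposition}
\begin{proof}
\cite{MM82} construct a commutative semigroup with $O(k)$ generators and $O(k)$ relations of bounded length, with the following property. For four of its generators $\mathsf s,\mathsf c,\mathsf f,\mathsf b$, exactly one word equivalent to $\mathsf{sc}$ contains $\mathsf f$, namely $\mathsf{fc}\,\mathsf b^{2^{2^k}}$.

Take one counter for each generator. Join $q_0$ to a hub by two edges that increment $\mathsf s$ and $\mathsf c$. For each relation, in each direction, attach to the hub a cycle that decrements the letters of one side and then increments those of the other. Finally, join the hub to $q_*$ by an edge that decrements $\mathsf f$. The counter values reachable at the hub are exactly the words equivalent to $\mathsf{sc}$. So $q_*$ is reachable, and every run to it increments $\mathsf b$ at least $2^{2^k}$ times.
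\end{proof}

\subsection{The Model}

Fix a counter system. Its \emph{nodes} are the vertices together with six symbols $e1,\dots,e6$ for each edge $e$. The factors are
\[
y,\qquad\psi,\qquad\theta=(\theta_1,\dots,\theta_m),\qquad\varphi_\nu\ \text{ for each node }\nu .
\]
Write $\chi_\nu=e^{i\varphi_\nu}$. For a coordinate $\varphi$ and a complex function $G$, define the real operator
\[
D_\varphi[G]=-\re(Ge^{-i\varphi})\,\partial_\varphi^2+\im(Ge^{-i\varphi})\,\partial_\varphi .
\]
If $g$ does not depend on $\varphi$, then
\begin{equation}\label{Dphi}
D_\varphi[G]\,g=0,\qquad D_\varphi[G](ge^{i\varphi})=gG .
\end{equation}
For each vertex $q$, and each edge $e$ with endpoint $q'$, set
\begin{gather*}
G_q=\sum_{e\text{ leaving }q}(\chi_{e1}+\chi_{e3}),\qquad G_{e1}=\chi_{e2},\qquad G_{e3}=\chi_{e4},\\
G_{e2}=-G_{e4}=\chi_{e5}+\chi_{e6},\qquad G_{e5}=-G_{e6}=e^{i\gamma_e\cdot\theta}\chi_{q'} .
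\end{gather*}
Let $K_e=-\partial_{\varphi_{e5}}\partial_{\theta_j}$ if $\gamma_e=-\mathbf 1_j$, and let $K_e=-\partial^2_{\varphi_{e5}}$ if $e$ increments a counter. Put
\[
\B=\sum_e(\partial_{\varphi_{e1}}+\partial_{\varphi_{e4}}),\qquad \mathcal A=\sum_\nu D_{\varphi_\nu}[G_\nu]+\sum_eK_e+\B\,\partial_x .
\]
With $v(y)=1+\eps\cos y$, and with $\Delta$ the Laplacian in all the factors, the market generator is
\begin{equation}\label{model}
\Lg=v(y)(\partial_x^2-\partial_x)+\Delta+\eps\Bigl((\cos\psi-\sin\psi\,\partial_\psi)\,\partial_y+D_\psi[2\sin\psi\cos\varphi_{q_0}]+\mathcal A\Bigr).
\end{equation}
This operator has the form \eqref{gen}, and its coefficients are real trigonometric polynomials in the factors. It satisfies Assumption \ref{ass} for all small $\eps>0$. The spot volatility is $\sqrt{2v(y)}$.

The buyer adds a nonzero constant to the drift of the single factor $\varphi_{q_*}$. This defines an equivalent martingale measure $\Qb$, for which $\beta\cdot\nabla$ is a nonzero multiple of $\partial_{\varphi_{q_*}}$.

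To describe the action of $\Lg$, we use \emph{arrays} $u=(u_\nu(\alpha))$, indexed by nodes $\nu$ and $\alpha\in\mathbb Z^m$, with finitely many nonzero entries. Each entry is a finite linear combination of functions $e^{i\eta x+i\eta'y}$ with $\eta,\eta'\in\R$. Set
\[
\Phi u=\sum_{\nu,\alpha}u_\nu(\alpha)\,\chi_\nu\,e^{i\alpha\cdot\theta},\qquad\delta=i\partial_x .
\]
By \eqref{Dphi}, $\mathcal A\Phi u=\Phi\mathsf Au$, where for each edge $e$ leaving $q$, and at each $\alpha$,
\begin{equation}\label{A1}
\begin{aligned}
(\mathsf Au)_{e1}&=u_q+\delta u_{e1},&\qquad(\mathsf Au)_{e2}&=u_{e1},\\
(\mathsf Au)_{e3}&=u_q,&(\mathsf Au)_{e4}&=u_{e3}+\delta u_{e4},\\
(\mathsf Au)_{e5}&=u_{e2}-u_{e4}+\kappa_eu_{e5},&(\mathsf Au)_{e6}&=u_{e2}-u_{e4},
\end{aligned}
\end{equation}
and for each vertex $q'$,
\begin{equation}\label{A2}
(\mathsf Au)_{q'}(\alpha)=\sum_{e\text{ entering }q'}(u_{e5}-u_{e6})(\alpha-\gamma_e).
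\end{equation}

Consider functions of the form
\begin{equation}\label{ansatz}
g=g_0+g_1\cos\psi+\sin\psi\,\bigl(\Phi u+\overline{\Phi u'}\bigr),
\end{equation}
where $u,u'$ are arrays and $g_0,g_1$ are functions of $(x,y)$ of the same type as their entries. The operator $\cos\psi-\sin\psi\,\partial_\psi$ sends $1$, $\cos\psi$, $\sin\psi$ to $\cos\psi$, $1$, $0$, respectively. For real $G$, the operator $D_\psi[G]$ sends them to $0$, $G$, $0$. Put $\Lg^0=v(\partial_x^2-\partial_x)+\partial_y^2$, and let $\Lambda$ act on each entry of index $\alpha$ as $\Lg^0-2-\alpha\cdot\alpha$. Then $\Lg g$ again has the form \eqref{ansatz}, with
\begin{equation}\label{action}
\begin{gathered}
g_0\mapsto\Lg^0g_0+\eps\,\partial_yg_1,\qquad g_1\mapsto(\Lg^0-1)g_1+\eps\,\partial_yg_0,\\
u\mapsto\Lambda u+\eps\,\mathsf Au+\eps\,g_1\mathbf 1_{(q_0,0)} .
\end{gathered}
\end{equation}
Here $\mathbf 1_{(q_0,0)}$ is the indicator of the index $(q_0,0)$. Since $\Lg$ is real, $u'$ follows the same rule as $u$, with $\bar g_1$ in place of $g_1$.

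\begin{remark}
Equations \eqref{A1} contain two cancellations. The routes through $e1,e2$ and through $e3,e4$ apply two commuting operations in opposite orders, and they are then subtracted. They cancel unless a fixing intervenes, since $M_\eta$ does not commute with $\delta$. The routes through $e5$ and $e6$ cancel when $\kappa_e=0$, which prevents a counter from becoming negative.
\end{remark}

\subsection{Options with Few Dates}

For $n\ge0$, call an array \emph{$n$-admissible} if the following hold at every $\alpha$, for every vertex $q$ and every edge $e$ leaving $q$:
\begin{enumerate}
\item[(A1)] if $\dist(q,\alpha)>n$, then $u_q=0$ and $u_{e1}=u_{e2}=u_{e3}=u_{e4}=0$;
\item[(A2)] if $\dist(q,\alpha)\ge n$, then $u_{e2}=u_{e4}$, $\ u_{e1}-u_{e3}=\delta u_{e4}$, and $u_{e5}=u_{e6}=0$;
\item[(A3)] if $\kappa_e(\alpha)=0$, then $u_{e5}=u_{e6}$.
\end{enumerate}
The condition on $u_q$ applies also when no edge leaves $q$. Let $\X_n\subset\Oa$ be the complex vector space of the functions \eqref{ansatz} with $u$ and $u'$ both $n$-admissible. Note that $1\in\X_0$.

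\begin{lemma}\label{lem:inv}
The space $\X_n$ is invariant under $\Lg$ and under multiplication by $e^{i\eta y}$. Moreover, $M_\eta\X_n\subset\X_{n+1}$ for every $\eta\in\R$.
\end{lemma}
\begin{proof}
The operator $\Lambda$ and multiplication by $e^{i\eta y}$ act in the same way on all entries of a given index $\alpha$, and they commute with $\delta$. Hence they preserve admissibility. The array $g_1\mathbf 1_{(q_0,0)}$ is admissible because $\dist(q_0,0)=0$. By \eqref{action}, the first assertion follows once we show that $\mathsf A$ preserves admissibility.

Let $u$ be $n$-admissible. Condition (A3) for $\mathsf Au$ is immediate from \eqref{A1}. If $\dist(q,\alpha)\ge n$, then
\begin{align*}
(\mathsf Au)_{e2}-(\mathsf Au)_{e4}&=u_{e1}-u_{e3}-\delta u_{e4}=0,\\
(\mathsf Au)_{e1}-(\mathsf Au)_{e3}-\delta(\mathsf Au)_{e4}&=\delta(u_{e1}-u_{e3}-\delta u_{e4})=0,
\end{align*}
and $(\mathsf Au)_{e5}=(\mathsf Au)_{e6}=0$. This is (A2). The part of (A1) that concerns $e1,\dots,e4$ is clear from \eqref{A1}.

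It remains to treat the vertices. Suppose that an edge $e$ from $q$ to $q'$ has $(u_{e5}-u_{e6})(\alpha)\neq0$. Then $\dist(q,\alpha)<n$ by (A2), and $\kappa_e(\alpha)\ne0$ by (A3). A shortest run to $(q,\alpha)$ can thus be extended by $e$, so $\dist(q',\alpha+\gamma_e)\le n$. In view of \eqref{A2}, this proves (A1).

Finally, $M_\eta$ multiplies $u$ by $e^{i\eta x}$ and $u'$ by $e^{-i\eta x}$, which preserves (A3). Where $\dist(q,\alpha)\ge n+1$, all of $u_q,u_{e1},\dots,u_{e6}$ vanish. So the products satisfy (A1) and (A2) with $n+1$ in place of $n$.
\end{proof}

\begin{proposition}\label{prop:blind}
If $n<\ell$, then every bounded measurable function of $n$ fixings of $S$ and of the path of the factor $y$ is agreed.
\end{proposition}
\begin{proof}
By (A1), the operator $\partial_{\varphi_{q_*}}$ annihilates $\X_n$. It therefore annihilates every smooth function in the closure $\overline{\X_n}$ in $H$.

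It suffices to consider $F=\exp(i\sum_{j\le n}\eta_jX_{T_j}+i\sum_l\eta'_l\,y_{s_l})$, with finitely many times $s_l$. Between consecutive dates, $P_t$ is an already fixed factor times a smooth function $U(\zeta_t)$, as in \eqref{price}. The function $U$ is obtained from $1$ by operators $\Pi_s$, multiplications by $e^{i\eta'y}$, and at most $n$ operators $M_\eta$. The spaces $\X_n$ increase with $n$, so $U\in\overline{\X_n}$ by Lemmas \ref{lem:qa} and \ref{lem:inv}. Hence $\beta\cdot\nabla U=0$ and $[P,Z]=0$.
\end{proof}

\subsection{An Option with a Positive Timing Value}

\begin{proposition}\label{prop:see}
If $\ell<\infty$, then some option with finitely many dates has $J(F)>0$.
\end{proposition}
\begin{proof}
The space $\W=\bigcup_n\W_n$ is invariant under $\Lg$ and every $M_\eta$. If $g\in\W$ does not depend on $x$, then
\[
M_{-\eta}\Lg M_\eta g=\Lg g+i\eta\,(\eps\B g-vg)-\eta^2vg .
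\]
Comparing powers of $\eta$ shows that $\Lg g$, $vg$ and $\B g$ lie in $\W$. None of them depends on $x$. Therefore
\[
g_*=\Lg^4(\B\Lg^5)^{\ell-1}\B\Lg^3v\ \in\ \W .
\]
We compute the array $u$ of $g_*$. Throughout, $\delta$ acts as zero. The operator $\B$ multiplies the entries $u_{e1},u_{e4}$ by $i$, and it deletes $g_0$, $g_1$ and all other entries.

Let $w=(w(q,\alpha))$ be a finitely supported family of functions of $y$. Say that a function \eqref{ansatz} \emph{carries} $w$ if $g_0=g_1=0$, if $u_{e1}(\alpha)=w(q,\alpha)$ for every edge $e$ leaving $q$, and if all other entries of $u$ vanish. Define
\[
(\Gamma w)(q',\alpha)=\sum_{e:\,q\to q'}\kappa_e(\alpha-\gamma_e)\,w(q,\alpha-\gamma_e).
\]

By \eqref{action}, $\Lg v$ has $g_1=\eps v'$ and $u=0$, and $\Lg^2v$ has $u=\eps^2v'\mathbf 1_{(q_0,0)}$. Hence $\B\Lg^3v$ carries $i\eps^3v'\mathbf 1_{(q_0,0)}$.

Next, let $g$ carry $w$. By \eqref{A1}, \eqref{A2} and \eqref{action}, successive applications of $\Lg$ give
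\[
\begin{array}{ll}
\Lg g:& u_{e2}=\eps w,\\
\Lg^2g:& u_{e5}=u_{e6}=\eps^2w,\\
\Lg^3g:& u_{e5}-u_{e6}=\eps^3\kappa_ew,\\
\Lg^4g:& u_q=\eps^4\,\Gamma w,\\
\Lg^5g:& u_{e1}=\Lambda^5w+\eps^5\,\Gamma w,\quad u_{e4}=0 .
\end{array}
\]
Here each right side is evaluated at $(q,\alpha)$, with $q$ the initial vertex of $e$. We have used that the vertex entries vanish before the fourth step, so that $u_{e3}$ vanishes before the fifth and $u_{e4}$ vanishes throughout. It follows that $\B\Lg^5g$ carries $i(\Lambda^5+\eps^5\Gamma)w$. The vertex entries of $g_*$ are therefore
\[
i^\ell\eps^7\,\Gamma(\Lambda^5+\eps^5\Gamma)^{\ell-1}\bigl(v'\mathbf 1_{(q_0,0)}\bigr).
\]

Expand the power. The operator $\Lambda$ does not enlarge supports, so a term with $j$ factors $\Gamma$ is supported on the endpoints of runs of length $j$. By the definition of $\ell$, only the term with $\ell$ factors $\Gamma$ contributes at $q_*$. Thus
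\[
u_{q_*}(\alpha)=i^\ell\eps^{5\ell+2}\,v'(y)\,\bigl(\Gamma^\ell\mathbf 1_{(q_0,0)}\bigr)(q_*,\alpha).
\]
The last factor is a sum of positive integers, one for each run of length $\ell$ to $(q_*,\alpha)$. It is nonzero for some $\alpha$. The conjugate part of \eqref{ansatz} cannot cancel this term, because it has frequency $0$ or $-1$ in $\varphi_{q_*}$.

So $\beta\cdot\nabla g_*$ is a nonzero analytic function, and $\beta\cdot\nabla g_*(\zeta_t)\neq0$ almost surely for $t>0$. Since $g_*\in\W_{n'}$ for some $n'$, Theorem \ref{thm:crit} provides an $n'$-date option with $J(F)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hide} and of the lower bound in Theorem \ref{thm:main}]
For the system of Proposition \ref{prop:long}, the model \eqref{model} has at most $ck$ factors, with $c$ an absolute constant. Given $d\ge c$, take $k=\lfloor d/c\rfloor$. Add independent Brownian factors, which enter only through $\Delta$, until there are exactly $d$. This changes none of the arguments above.

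Since $n<2^{2^k}\le\ell<\infty$, Proposition \ref{prop:blind} gives (i), and Proposition \ref{prop:see} gives an option $F$ with $J(F)>0$. In particular, $N(d)\ge2^{2^k}$.

The density $Z$ is square integrable, and its bracket with $S$ and with every price in (i) is zero. The same then holds for stochastic integrals with respect to these assets, and for $L^2(Q)$-limits of such martingales. By Lemma \ref{lem:agree}, the price of $F$ has a nonzero bracket with $Z$. This proves (ii).
\end{proof}

\begin{example}(A Path of Increments) Let the graph be a path of $n+1$ edges that increment a single counter. Then $\ell=n+1$, and \eqref{model} is an explicit model with $7n+11$ factors in which $n$ dates do not suffice. Thus the unboundedness of $N(d)$ does not rely on Proposition \ref{prop:long}.
\end{example}

\section{Further Applications}\label{sec:further}

\subsection{Deciding Whether a View Can Be Traded}

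With one factor, the buyer can tell whether her view matters by checking whether the volatility depends on that factor. The construction above rules out any comparably simple test when the number of factors is unrestricted.

\begin{corollary}
The following problem is EXPSPACE-hard. Given an analytic model whose coefficients are trigonometric polynomials with integer frequencies and rational coefficients, and given a constant rational $\beta$, decide whether $J(F)>0$ for some claim $F$.
\end{corollary}
\begin{proof}
Deciding whether $\ell<\infty$ for a given counter system is EXPSPACE-hard; see \cite{Li76} and \cite{Es98}. The model \eqref{model} can be written down in polynomial time, with $1/\eps$ an integer of polynomial size. If $\ell<\infty$, some claim has $J(F)>0$ by Proposition \ref{prop:see}. If $\ell=\infty$, Proposition \ref{prop:blind} applies for every $n$, so all claims are agreed.
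\end{proof}

\subsection{Other Extensions}

Theorem \ref{thm:main} determines $\log\log N(d)$ up to a constant factor for large $d$. We have not determined the constant.

Assumption \ref{ass} excludes unbounded or degenerate coefficients, such as those of the Heston model. Proposition \ref{prop:chain} uses neither boundedness nor ellipticity, so the bound on the spaces $E_n$ holds for any analytic generator. To transfer it to prices, one would need versions of Lemma \ref{lem:qa} and Proposition \ref{prop:span}.

In the model \eqref{model}, the participants observe all the factors. We do not know whether fewer dates suffice when the filtration is generated by the stock alone. Finally, \cite{LL11} also study the purchase of American options, whose payoffs involve no fixed finite set of dates. Our results leave open whether American Puts, at a positive interest rate, reveal every disagreement in an analytic model.

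\begin{small}
\begin{thebibliography}{99}

\bibitem[Chistov and Grigoriev(2007)]{CG07}
Chistov, A. and D. Grigoriev, 2007: Complexity of Janet basis of a D-module. arXiv:0704.1257.

\bibitem[Clemente(2024)]{Cl24}
Clemente, L., 2024: Weighted basic parallel processes and combinatorial enumeration. In {\em CONCUR 2024}. arXiv:2407.03638.

\bibitem[Collin-Dufresne and Goldstein(2002)]{CG02}
Collin-Dufresne, P. and R. Goldstein, 2002: Do bonds span the fixed income markets? Theory and evidence for unspanned stochastic volatility. {\em Journal of Finance}, {\bf 57}, 1685--1730.

\bibitem[Davis and Ob\l\'oj(2008)]{DO08}
Davis, M. and J. Ob\l\'oj, 2008: Market completion using options. {\em Banach Center Publications}, {\bf 83}, 49--60. arXiv:0710.2792.

\bibitem[Dub\'e(1990)]{Du90}
Dub\'e, T., 1990: The structure of polynomial ideals and Gr\"obner bases. {\em SIAM Journal on Computing}, {\bf 19}, 750--773.

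\bibitem[Esparza(1998)]{Es98}
Esparza, J., 1998: Decidability and complexity of Petri net problems: an introduction. In {\em Lectures on Petri Nets I}, Lecture Notes in Computer Science 1491. Springer, 374--428.

\bibitem[Gy\"ongy(1986)]{Gy86}
Gy\"ongy, I., 1986: Mimicking the one-dimensional marginal distributions of processes having an It\^o differential. {\em Probability Theory and Related Fields}, {\bf 71}, 501--516.

\bibitem[Kato(1976)]{Ka76}
Kato, T., 1976: {\em Perturbation Theory for Linear Operators}, second edition. Springer.

\bibitem[Kotake and Narasimhan(1962)]{KN62}
Kotake, T. and M. S. Narasimhan, 1962: Regularity theorems for fractional powers of a linear elliptic operator. {\em Bulletin de la Soci\'et\'e Math\'ematique de France}, {\bf 90}, 449--471.

\bibitem[Kramkov and Predoiu(2014)]{KP14}
Kramkov, D. and S. Predoiu, 2014: Integral representation of martingales motivated by the problem of endogenous completeness in financial economics. {\em Stochastic Processes and their Applications}, {\bf 124}, 81--100.

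\bibitem[Leung and Ludkovski(2011)]{LL11}
Leung, T. and M. Ludkovski, 2011: Optimal timing to purchase options. {\em SIAM Journal on Financial Mathematics}, {\bf 2}, 768--793. arXiv:1008.3650.

\bibitem[Lipton(1976)]{Li76}
Lipton, R., 1976: The reachability problem requires exponential space. Technical Report 62, Department of Computer Science, Yale University.

\bibitem[Masson and McClary(1972)]{MM72}
Masson, D. and W. McClary, 1972: Classes of $C^\infty$ vectors and essential self-adjointness. {\em Journal of Functional Analysis}, {\bf 10}, 19--32.

\bibitem[Mayr and Meyer(1982)]{MM82}
Mayr, E. and A. Meyer, 1982: The complexity of the word problems for commutative semigroups and polynomial ideals. {\em Advances in Mathematics}, {\bf 46}, 305--329.

\bibitem[Novikov and Yakovenko(1999)]{NY99}
Novikov, D. and S. Yakovenko, 1999: Trajectories of polynomial vector fields and ascending chains of polynomial ideals. {\em Annales de l'Institut Fourier}, {\bf 49}, 563--609.

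\bibitem[Romano and Touzi(1997)]{RT97}
Romano, M. and N. Touzi, 1997: Contingent claims and market completeness in a stochastic volatility model. {\em Mathematical Finance}, {\bf 7}(4), 399--412.

\bibitem[Schmitz and Sch\"utze(2024)]{SS24}
Schmitz, S. and L. Sch\"utze, 2024: On the length of strongly monotone descending chains over $\N^d$. In {\em ICALP 2024}. arXiv:2310.02847.

\bibitem[Schwarz(2017)]{Sch17}
Schwarz, D., 2017: Market completion with derivative securities. {\em Finance and Stochastics}, {\bf 21}, 263--284.

\bibitem[van Handel(2009)]{vH09}
van Handel, R., 2009: Observability and nonlinear filtering. {\em Probability Theory and Related Fields}, {\bf 145}, 35--74.

\end{thebibliography}
\end{small}

\end{document}
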